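# Limits, Generic Convergence and Divergence of a Self-Adaptive Algorithm for the Split Minimization Problem and the Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaewyong and Sitthithakerngkiet proposed a self-adaptive algorithm for finding a minimizer of a convex function $f$ that lies in a split constraint set $K$ and in the fixed point set $F$ of a nonexpansive mapping $S$. They stated that it converges to the solution nearest to a given anchor. This is false in general, and we study how much of it can be kept. For continuous $f$ on a Hilbert space, every other strong limit lies on the Tikhonov path of $f$ over $F$. In $\mathbb R^d$, the statement is true for all anchors outside an algebraic hypersurface, provided that $F$ is affine, $\nabla f$ is piecewise affine, and $F\cap K$ has codimension at least two in $F$. For quadratic $f$ on $\mathbb R^d$ and $S=I$, we give a necessary and sufficient condition for it to hold for almost every anchor. Finally, the algorithm need not converge at all. With $K$ a half-space and a suitable smooth strongly convex $f$, the cluster set is a closed curve in $\mathbb R^3$, or a $k$-dimensional torus in $\mathbb R^{2k+1}$. This happens for every admissible choice of parameters, from an open set of starting points.

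## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $S:H_1\to H_1$ a nonexpansive mapping. For convex functions $f$ on $H_1$ and $g$ on $H_2$, put
$$K=A^{-1}(\arg\min g),\qquad F=\operatorname{Fix}(S),\qquad \Omega=F\cap K\cap\arg\min f .$$
The split minimization problem asks for a point of $K\cap\arg\min f$, and $\Omega$ consists of its solutions that are fixed by $S$.

For indicator functions, this is the split feasibility problem of Censor and Elfving [1]. Byrne's CQ algorithm [2] solves it with a step size depending on $\|A\|$, and López et al. [3] replaced that step size by a self-adaptive one. Moudafi and Thakur [4] extended the idea to convex functions. With the notation
$$h(u)=\tfrac12\|(I-\operatorname{prox}_{\lambda g})Au\|^2,\qquad \nabla h(u)=A^*(I-\operatorname{prox}_{\lambda g})Au,$$
$$l(u)=\tfrac12\|(I-\operatorname{prox}_{\lambda\tau_n f})u\|^2,\qquad \nabla l(u)=(I-\operatorname{prox}_{\lambda\tau_n f})u,$$
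their method is
$$x_{n+1}=\operatorname{prox}_{\lambda\tau_nf}(x_n-\tau_n\nabla h(x_n)),\qquad \tau_n=\frac{\rho_n(h(x_n)+l(x_n))}{\|\nabla h(x_n)\|^2+\|\nabla l(x_n)\|^2}. \tag{1}$$
Abbas et al. [5] gave strongly convergent versions of (1).

Kaewyong and Sitthithakerngkiet [6] added the mapping $S$, an inertial point $u_n$, a Mann step and an anchor $v$ (see Algorithm 1 below). Their step size is
$$\tau_n=\frac{\rho_nh(u_n)}{\|\nabla h(u_n)\|^2+\|\nabla l(u_n)\|^2}, \tag{2}$$
and their Theorem 1 states that $x_n\to P_\Omega v$.

Unlike (1), rule (2) gives $\tau_n=0$ on all of $K$, which switches off the proximal step for $f$. For instance, if $S=I$ and $v\in K\setminus\arg\min f$, the sequence started at $v$ stays there. This elementary observation leaves the main case open. An anchor outside $K$ keeps pulling the iterates to points where $\tau_n>0$, so the theorem might still hold for most anchors, or for well-chosen parameters.

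The closest earlier work concerns vanishing parameters that are prescribed in advance. Cabot [7] studied the limit selected by a slowly vanishing term in the proximal point algorithm. The preprint [8] gives sharp thresholds for vanishing resolvent parameters in viscosity iterations. In (2), the parameter is instead a feedback from the current point, and its ratio to the anchor weight is unknown. Counterexamples to the convergence of several other methods on smooth convex problems were constructed by Bolte and Pauwels [9].

This paper has three aims.

1. For continuous $f$ on a Hilbert space, we locate all possible strong limits (Theorem 1).
2. In $\mathbb R^d$, with $F$ affine and $\nabla f$ piecewise affine, we prove the convergence statement of [6] for almost every anchor when $F\cap K$ has codimension at least two in $F$ (Theorem 2). For quadratic $f$ and $S=I$, we determine exactly when it holds for almost every anchor, which shows that the number two cannot be lowered (Theorem 3).
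3. We show that no choice of parameters secures even convergence to a wrong point. With $K$ a half-space, every attractor of a smooth scalar differential equation of order $m$ can be embedded in the limiting dynamics of the algorithm on $\mathbb R^{m+1}$ (Theorem 4).

The proofs borrow several ideas from dynamics and control: the ODE method for vanishing steps [10], sliding motion [11], controlled invariant subspaces [12], flat outputs [13], and the Jurdjevic–Quinn feedback [14]. None of our results concerns rule (1).

## 2. Preliminaries

Throughout, $f:H_1\to\mathbb R$ is convex and continuous, $g$ is proper, convex and lower semicontinuous, $\lambda>0$, and $\Omega\ne\emptyset$. We normalize $\min f=0$ and write $z=P_\Omega v$, $J_t=\operatorname{prox}_{tf}$ and $J_0=I$. The symbol $\nabla h$ is only a name for the mapping defined above. The *Tikhonov path* is
$$p(\kappa)=\arg\min_{q\in F}\left\{\kappa f(q)+\tfrac12\|q-v\|^2\right\},\qquad 0\le\kappa<\infty .$$
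It does not depend on $A$ or $g$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Property 1** (Ref. [15])**.**

1. *$J_t$ and $I-J_t$ are firmly nonexpansive, and $\operatorname{Fix}(J_t)=\arg\min f$ for $t>0$. In particular, $\|u-J_tu\|\le\operatorname{dist}(u,\arg\min f)$.*
2. *The mapping $t\mapsto J_tu$ is continuous on $[0,\infty)$, and $\|u-J_tu\|$ is nondecreasing in $t$.*
3. *If $y=J_tu$, then $\|y-q\|^2\le\|u-q\|^2-\|u-y\|^2-2t(f(y)-f(q))$ for all $q$.*
4. *$\nabla h$ is Lipschitz, and $\langle\nabla h(u),u-q\rangle\ge2h(u)$ for $q\in K$. Both $h$ and $\nabla h$ vanish exactly on $K$.*

**Lemma 1** (Ref. [16])**.** *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. This gives the following fact.

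**Property 2.** *If a Lipschitz curve in $\mathbb R^d$ lies in a subspace $W$ on a measurable set $E$ of times, then its derivative lies in $W$ almost everywhere on $E$.*

An *attractor* of a smooth vector field is a nonempty compact invariant set that is Lyapunov stable and attracts all nearby orbits. The attraction is uniform on compact subsets of its basin [17].

## 3. Results

**Assumption 1.** *The parameters are called admissible if, for some $c_0>0$:*

(A1) $c_0\le\alpha_n\le1-c_0$;

(A2) $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sum\delta_n=\infty$;

(A3) $c_0\le\rho_n\le4-c_0$;

(A4) $\epsilon_n\ge0$ and $\epsilon_n/\delta_n\to0$.

**Algorithm 1** (Ref. [6])**.** Take $x_0,x_1,v\in H_1$. For $n\ge1$, choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and compute
$$\begin{aligned}u_n&=x_n+\theta_n(x_n-x_{n-1}),& y_n&=J_{\lambda\tau_n}(u_n-\tau_n\nabla h(u_n)),\\ \hat y_n&=\delta_nv+(1-\delta_n)y_n,& x_{n+1}&=\alpha_nx_n+(1-\alpha_n)S\hat y_n .\end{aligned}$$
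Here $\tau_n=0$ if $u_n\in K$. Otherwise, $\tau_n>0$ solves
$$\tau_n\left(\|\nabla h(u_n)\|^2+\|u_n-J_{\lambda\tau_n}u_n\|^2\right)=\rho_nh(u_n). \tag{3}$$

Equation (3) is rule (2), which is implicit because $l$ depends on $\tau_n$. An implementation might use $J_\lambda$ in place of $J_{\lambda\tau_n}$ in (3). All statements and proofs below hold for either reading.

A *run* is a sequence $\{x_n\}$ generated with admissible parameters. Taking $\epsilon_n=\theta_n\|x_n-x_{n-1}\|$ shows that this covers every parameter choice allowed in [6].

**Lemma 2.** *The step size is well defined, and $\tau_n\|\nabla h(u_n)\|^2\le\rho_nh(u_n)$. For any points $u_n\to\bar u$ and any $\rho_n$ satisfying (A3):*

1. *if $\bar u\notin K$, then $\liminf\tau_n>0$;*
2. *if $\bar u\in K\setminus\arg\min f$, then $\tau_n\to0$ and $y_n\to\bar u$.*

**Proof.** For $u_n\notin K$, Property 1 shows that the left side of (3) increases continuously and strictly from $0$ to $\infty$ with $\tau_n$. This gives the first assertions. Item 1 follows from
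$$\tau_n\ge\frac{c_0h(u_n)}{\|\nabla h(u_n)\|^2+\operatorname{dist}(u_n,\arg\min f)^2}.$$

For item 2, suppose that $\tau_n\ge t$ along a subsequence, where $0<t\le1$. Then $t\|u_n-J_{\lambda t}u_n\|^2\le4h(u_n)\to0$. Hence $\bar u\in\arg\min f$, a contradiction. Finally,
$$\|y_n-\bar u\|\le\|u_n-\tau_n\nabla h(u_n)-\bar u\|+\|J_{\lambda\tau_n}\bar u-\bar u\|\to0.\qquad\square$$

For a run, we set
$$\beta_n=(1-\alpha_n)\delta_n,\qquad \gamma_n=(1-\alpha_n)(1-\delta_n)\lambda\tau_n,$$
$$D_n=\tau_nh(u_n)+\tau_nf(y_n)+\|y_n-u_n\|^2+\|x_n-S\hat y_n\|^2 .$$

**Lemma 3.** *For every run, $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ are bounded, and:*

1. *$\operatorname{dist}(x_{n+1},\Omega)\le\operatorname{dist}(x_n,\Omega)+C\beta_n$;*
2. *$\sum_{n\in\mathcal I}D_n\le C\left(1+\sum_{n\in\mathcal I}\beta_n\right)$ for every finite interval $\mathcal I$ of indices;*
3. *if $\operatorname{dist}(x_n,\Omega)\to0$, then $x_n\to z$;*
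4. *if $x_n\to\bar x$ and $D_n\to0$ along a subsequence, then $\bar x\in F\cap K$.*

**Proof.** Put $\tilde u_n=u_n-\tau_n\nabla h(u_n)$. For every $q$, Property 1 gives
$$\begin{aligned}\|y_n-q\|^2-\|u_n-q\|^2\le{}&-2\tau_n\langle\nabla h(u_n),u_n-q\rangle+\tau_n^2\|\nabla h(u_n)\|^2\\&-\|y_n-\tilde u_n\|^2-2\lambda\tau_n(f(y_n)-f(q)).\end{aligned} \tag{4}$$
For $q\in\Omega$, the right side is at most
$$-c_0\tau_nh(u_n)-\|y_n-\tilde u_n\|^2-2\lambda\tau_nf(y_n). \tag{5}$$
Thus $\|y_n-q\|\le\|x_n-q\|+\epsilon_n$, and
$$\|x_{n+1}-q\|\le(1-\beta_n)\|x_n-q\|+\beta_n\left(\|v-q\|+\epsilon_n/\delta_n\right). \tag{6}$$
This proves boundedness. With $q=P_\Omega x_n$, it also proves item 1.

Now fix $q\in F$. Expand the squared norms of the two convex combinations in Algorithm 1, and use $\|u_n-x_n\|=o(\beta_n)$. We obtain
$$\begin{aligned}\|x_{n+1}-q\|^2\le{}&(1-\beta_n)\|x_n-q\|^2+\beta_n\left(\|v-q\|^2-\|v-y_n\|^2+o(1)\right)\\&+(1-\alpha_n)(1-\delta_n)\left(\|y_n-q\|^2-\|u_n-q\|^2\right)\\&-\alpha_n(1-\alpha_n)\|x_n-S\hat y_n\|^2 .\end{aligned} \tag{7}$$
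Since $\|y_n-u_n\|^2\le2\|y_n-\tilde u_n\|^2+8\tau_nh(u_n)$, it follows from (5) and (7) that
$$\|x_{n+1}-z\|^2\le(1-\beta_n)\|x_n-z\|^2-cD_n+\beta_n\left(\|v-z\|^2-\|v-y_n\|^2+o(1)\right).$$
Summation gives item 2.

If $\operatorname{dist}(x_n,\Omega)\to0$, then $\operatorname{dist}(y_n,\Omega)\to0$, so $\liminf\|v-y_n\|\ge\|v-z\|$. Lemma 1 then gives item 3.

In item 4, the points $u_n$, $y_n$, $\hat y_n$ and $S\hat y_n$ all tend to $\bar x$, so $\bar x\in F$. Since $\tau_nh(u_n)\to0$, Lemma 2(1) gives $\bar x\in K$. $\square$

**Theorem 1.** *Suppose that a run converges strongly to $\bar x$. Then $\bar x\in F\cap K$, and one of the following holds:*

1. *$\bar x=P_\Omega v$;*
2. *$\bar x\notin\arg\min f$, and $\bar x=p(\kappa)$ for some $\kappa\in[0,\infty)$.*

*Moreover, if $\bar x\in\operatorname{int}K$, then $\bar x=P_Fv$. In particular, if $P_\Omega v\in\operatorname{int}K$ and $P_\Omega v\ne P_Fv$, then no run converges to $P_\Omega v$.*

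**Proof.** Lemma 3(2) and $\beta_n\to0$ imply $\liminf D_n=0$. Hence $\bar x\in F\cap K$ by Lemma 3(4).

Suppose that $\bar x\ne z$. Lemma 3(3) gives $f(\bar x)>0$, and Lemma 2 gives $\tau_n\to0$ and $y_n\to\bar x$. Thus $D_n\ge c\gamma_n$ for large $n$. By Lemma 3(2), the ratios $\sum_{n\le N}\gamma_n/\sum_{n\le N}\beta_n$ are bounded. Let $\kappa$ be their limit along a subsequence.

Fix $q\in F$. Since $\nabla h(u_n)\to0$, inequalities (4) and (7) yield
$$\|x_{n+1}-q\|^2-\|x_n-q\|^2\le\beta_n\left(\|v-q\|^2-\|v-\bar x\|^2+o(1)\right)+2\gamma_n\left(f(q)-f(\bar x)+o(1)\right).$$
Sum over $n\le N$, divide by $\sum_{n\le N}\beta_n$, and pass to the limit along the subsequence. We find
$$0\le\|v-q\|^2-\|v-\bar x\|^2+2\kappa(f(q)-f(\bar x)),$$
so $\bar x=p(\kappa)$.

If $\bar x\in\operatorname{int}K$, then eventually $\tau_n=0$ and $y_n=u_n$, whether or not $\bar x=z$. The same calculation applies with $\kappa=0$. $\square$

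We next look for conditions under which the runs do converge to $z$.

**Definition 1.** *An anchor $v$ is safe if every run with this anchor converges to $P_\Omega v$, for all starting points and all admissible parameters.*

For the rest of the paper, $H_1$ is finite-dimensional, $F$ is affine and $f$ is differentiable, except in Example 1. Until the end of the proof of Theorem 3, we place the origin at a point of $\Omega$. Then $F$ is a subspace, and we write $P=P_F$ and $L=\operatorname{span}(F\cap K)$.

For $q\in F$, the inequality $\|Sx-tq\|\le\|x-tq\|$ holds for all real $t$. This forces $PS=P$. Since $y_n=\tilde u_n-\lambda\tau_n\nabla f(y_n)$, we obtain
$$P(x_{n+1}-x_n)=\beta_nP(v-x_n+e_n)-\gamma_nP\psi_n, \tag{8}$$
where
$$\psi_n=\nabla f(y_n)+\lambda^{-1}\nabla h(u_n),\qquad \|e_n\|\le\epsilon_n/\delta_n .$$

The next lemma shows that a failure produces a motion which stays in $K$ although its equation contains no term from $K$.

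**Lemma 4.** *If $v$ is not safe, there are a Lipschitz curve $\xi$ in $F$, a set $E$ of times of positive measure, and a function $\vartheta:E\to(0,1]$ such that, on $E$,*
$$\xi\in(F\cap K)\setminus\Omega,\qquad \xi'=\vartheta\,(Pv-\xi)-(1-\vartheta)P\nabla f(\xi). \tag{9}$$

**Proof.** Take a run that does not converge to $z$. By Lemma 3(3), there is $\varepsilon>0$ such that $\operatorname{dist}(x_n,\Omega)\ge2\varepsilon$ infinitely often. Go backward from these indices and use Lemma 3(1). This gives $T>0$ and intervals $\mathcal I_j$ of indices with
$$\min\mathcal I_j\to\infty,\qquad \sum_{n\in\mathcal I_j}\beta_n\to T,\qquad \operatorname{dist}(x_n,\Omega)\ge\varepsilon\quad(n\in\mathcal I_j).$$

Put $r_n=\tau_n+\operatorname{dist}(x_n,F\cap K)+\|y_n-x_n\|$. Consider any sequence of indices in $\bigcup\mathcal I_j$ tending to infinity along which $D_n\to0$. By Lemma 3(4), its cluster points lie in $(F\cap K)\setminus\Omega$. Lemma 2(2) and compactness then give $r_n\to0$ along it.

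Consequently, for each $\eta>0$ and all large $j$, the numbers $D_n$ with $n\in\mathcal I_j$ and $r_n\ge\eta$ are bounded below by a positive constant. By Lemma 3(2),
$$\sup_j\#\{n\in\mathcal I_j:r_n\ge\eta\}<\infty\qquad\text{for every }\eta>0. \tag{10}$$
If $\eta$ is small, compactness also gives $f(y_n)\ge c$ whenever $n\in\mathcal I_j$ and $r_n<\eta$. For these indices, $\gamma_n\le CD_n$. Together with (10), this shows that $\sum_{n\in\mathcal I_j}\min\{\gamma_n,1\}$ is bounded in $j$.

Give step $n$ the duration $\beta_n+\min\{\gamma_n,1\}$. With this clock, let $\xi_j$ and $t_j$ be the piecewise affine interpolations of $Px_n$ and of the partial sums of $\beta_n$ over $\mathcal I_j$. Extend them by constants to a common interval $[0,\Sigma]$. By (8) and the boundedness of the run, they are uniformly Lipschitz.

Along a subsequence, they converge uniformly to $\xi$ and $t$, and their derivatives converge weak-star in $L^\infty$. We have $0\le t'\le1$ and $t(\Sigma)-t(0)=T$. Hence $E=\{t'>0\}$ has positive measure.

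Fix $\eta<1/\lambda$. Let $U_j$ consist of the closed time intervals of the steps with $r_n\ge\eta$, together with the final interval of constancy. By (10), we may pass to a further subsequence along which the number of these intervals is constant and their endpoints converge. Let $U$ be the union of the limiting intervals. Since $\beta_n\to0$, the function $t$ is constant on each of them. Thus $E\cap U$ is a null set.

On a compact set disjoint from $U$, only steps with $r_n<\eta$ occur for large $j$. During such a step, $x_n$, $u_n$ and $y_n$ are within $C\eta+o(1)$ of $\xi_j$. Therefore
$$\operatorname{dist}(\xi_j,F\cap K)\le C\eta+o(1),\qquad \operatorname{dist}(\xi_j,\Omega)\ge\varepsilon-C\eta-o(1).$$
By (8) and the continuity of $\nabla f$ and $\nabla h$, we also have
$$\left\|\xi_j'-t_j'(Pv-\xi_j)+(1-t_j')P\nabla f(\xi_j)\right\|\le\omega(\eta)+o(1),$$
where $\omega(\eta)\to0$ as $\eta\to0$.

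The expression inside the last norm is affine in the derivatives. All three bounds therefore pass to the limit, almost everywhere on $E$. Let $\eta\to0$ along a sequence and discard a null set. This gives (9) with $\vartheta=t'$. $\square$

For a linear operator $M$ on a finite-dimensional real space $X$ and a subspace $L\subset X$, define
$$\mathcal Z(M,L)=\overline{\{(M-\zeta I)x:\ \zeta\in\mathbb C,\ x\in L_{\mathbb C}\}}\subset X_{\mathbb C},$$
where the subscript denotes complexification.

**Lemma 5.**

1. *Let $a\in X$. Suppose that a Lipschitz curve satisfies $\xi\in L$ and $\xi'=\vartheta(a-\xi)-(1-\vartheta)M\xi$, with $0<\vartheta\le1$, on a set $E$ of positive measure. Then $a\in\mathcal Z(M,L)$.*
2. *If $\dim X-\dim L\ge2$, then a nonzero homogeneous real polynomial vanishes on $\mathcal Z(M,L)$.*

**Proof.** If $a\in L$, then $a=\lim_{\zeta\to\infty}(M-\zeta I)(-a/\zeta)$, and item 1 holds. Assume that $a\notin L$.

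Let $W\subset L$ be the smallest subspace containing $\xi$ almost everywhere on $E$. By Property 2, $\vartheta a-(1-\vartheta)M\xi\in W$ almost everywhere on $E$. At these times, $\vartheta<1$ and
$$M\xi\in\frac{\vartheta}{1-\vartheta}\,a+W .$$
Thus $W$ is not $M$-invariant, while its minimality gives $MW\subset W\oplus\mathbb Ra$. Write $Mx=Bx+\ell(x)a$ for $x\in W$, with $B:W\to W$ and $\ell:W\to\mathbb R$ linear.

Let $W_0\ne W$ be the largest $M$-invariant subspace of $W$. Since $B=M$ on $W_0$, the operator $B$ acts on $W/W_0$ and has a complex eigenvector there. That is,
$$Bx=\zeta x+x',\qquad x\in W_{\mathbb C}\setminus(W_0)_{\mathbb C},\quad x'\in(W_0)_{\mathbb C}.$$
If $\ell(x)=0$, then $W_0+\operatorname{span}\{\operatorname{Re}x,\operatorname{Im}x\}$ is a larger $M$-invariant subspace, which is impossible. We may therefore normalize $\ell(x)=1$, so that $a=(M-\zeta I)x-x'$.

If $\zeta'$ is not an eigenvalue of $M$, then $M-\zeta'I$ maps $(W_0)_{\mathbb C}$ onto itself. Hence $(M-\zeta'I)x-x'\in\mathcal Z(M,L)$. Letting $\zeta'\to\zeta$ proves item 1.

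For item 2, the $\dim X$ coordinates of $(M-\zeta I)x$ are real polynomials in $\dim L+1<\dim X$ variables. They therefore satisfy a nontrivial real polynomial relation. Since $\mathcal Z(M,L)$ is a cone, every homogeneous component of that relation vanishes on it. $\square$

We call $\nabla f$ *piecewise affine* if at each point it agrees with one of finitely many affine mappings. This covers convex quadratics, Huber functions and squared distances to polyhedra.

**Theorem 2.** *Let $H_1=\mathbb R^d$, let $F$ be affine, and let $f$ be differentiable. Put $k=\dim(F\cap K)$.*

1. *If $F\cap K\subset\arg\min f$, then every anchor is safe.*
2. *If $\nabla f$ is piecewise affine and $\dim F\ge k+2$, then every anchor outside the zero set of some nonzero polynomial is safe.*
3. *If $\nabla f$ is locally Lipschitz and $\dim F\ge2k+2$, then almost every anchor is safe.*

**Proof.** Let $v$ be unsafe, and take $\xi$ from Lemma 4. In case 1, the first condition in (9) is impossible.

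In case 2, on a subset of $E$ of positive measure, we have $P\nabla f(\xi)=M\xi+b$. Here $M:F\to F$ and $b\in F$ come from a finite list that does not depend on $v$. Define $\hat M(x,t)=(Mx+tb,0)$ on $F\times\mathbb R$, and apply Lemma 5(1) to the curve $(\xi,1)$. We obtain
$$(Pv,1)\in\mathcal Z(\hat M,L\times\mathbb R).$$
Let $\mathcal P$ be the polynomial from Lemma 5(2). Since it is nonzero and homogeneous, $v\mapsto\mathcal P(Pv,1)$ is not identically zero. The product of these polynomials over the finite list vanishes at every unsafe anchor.

In case 3, let $\Pi$ be the orthogonal projection onto $F\cap L^\perp$. By Property 2 and (9), $\Pi v=\kappa\,\Pi\nabla f(x)$ for some $x\in L$ and $\kappa\ge0$. These vectors form a locally Lipschitz image of a set of dimension $k+1$. They are therefore a null set in $F\cap L^\perp$, whose dimension is at least $k+2$. $\square$

For quadratic functions and $S=I$, the answer is complete.

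**Theorem 3.** *Let $H_1=\mathbb R^d$ and $S=I$, and let $f$ be a convex quadratic function with Hessian $Q$. Let $L$ be the subspace parallel to the affine hull of $K$. Almost every anchor is safe if and only if at least one of the following holds:*

1. *$K\subset\arg\min f$;*
2. *$\dim L\le d-2$;*
3. *$\dim L=d-1$ and $QL\subset L$.*

*Otherwise, the unsafe anchors contain a nonempty open set.*

**Proof.** With the origin in $\Omega$, we have $\nabla f(x)=Qx$. Conditions 1 and 2 are sufficient by Theorem 2. Under condition 3, $\mathcal Z(Q,L)=L_{\mathbb C}$, so every anchor outside $L$ is safe by Lemmas 4 and 5. If none of the conditions holds, there are two cases.

**Case 1.** $\dim L=d$ and $K\not\subset\arg\min f$. The open set $\operatorname{int}K\setminus\arg\min f$ is nonempty. For each $v$ in it, $x_n\equiv v$ is a run.

**Case 2.** $L=e^\perp$ for a unit vector $e$, and $QL\not\subset L$. Write $s(x)=\langle e,x\rangle$ and $\pi x=x-s(x)e$. The functional $s(Qx)$ does not vanish identically on $L$. After changing the sign of $e$ if necessary, we find a disk
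$$\mathcal B=\{x\in L:\|x-x^*\|\le r\}\subset K$$
on which $s(Qx)>0$. This disk does not meet $\arg\min f$.

Take $\alpha_n=1/2$, $\rho_n=2$ and $\theta_n=\epsilon_n=0$. Consider the cylinder
$$\mathcal C=\{x:\pi x\in\mathcal B,\ 0<s(x)\le s_*\}.$$
By Lemma 2(2) and compactness, if $s_*$ is small, there are $c_1,C_1>0$ such that
$$x_n\in\mathcal C\quad\Longrightarrow\quad \tau_n>0,\quad s(Qx_n)\ge c_1,\quad s(\psi_n)\ge c_1,\quad\|\psi_n\|\le C_1 .$$

Let $v$ belong to the open set defined by $\|\pi v-x^*\|<r/2$ and $0<s(v)<c_1r/(2C_1)$. Start from $x_0=x_1\in\mathcal C$. Since $\tau_n$ and $\psi_n$ do not depend on $\delta_n$, we may define recursively
$$\delta_n=\frac{\lambda\tau_ns(\psi_n)}{s(v)+\lambda\tau_ns(\psi_n)}\in(0,1).$$
Then (8) becomes
$$x_{n+1}=\left(1-\frac{\delta_n}2\right)x_n+\frac{\delta_n}2\left(v-\frac{s(v)}{s(\psi_n)}\psi_n\right).$$
The last bracket lies in $\mathcal B$. Hence $x_{n+1}\in\mathcal C$ and $s(x_{n+1})=(1-\delta_n/2)s(x_n)$.

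It remains to verify (A2). If $\sum\delta_n<\infty$, then $\inf s(x_n)>0$. Lemma 2(1) then gives $\liminf\tau_n>0$, so $\liminf\delta_n>0$, a contradiction. Thus $\sum\delta_n=\infty$ and $s(x_n)\to0$. Lemma 2(2) now gives $\delta_n\to0$.

We have constructed a run with $s(Qx_n)\ge c_1$ for all $n$. Since $Qz=0$, it does not converge to $z$. $\square$

In Case 2, the weights $\delta_n$ were chosen to suit the anchor. The next theorem holds for all admissible parameters. Let
$$H_1=H_2=\mathbb R^m\times\mathbb R,\qquad A=S=I,\qquad g=\text{the indicator of }K=\{(w,s):s\le0\}. \tag{11}$$
We write $x_n=(w_n,s_n)$ and $v=(v_w,v_s)$, and $s(x)$ denotes the last coordinate of $x$. For $G\in C^\infty(\mathbb R^m)$, we regard
$$q^{(m)}=G(q,q',\dots,q^{(m-1)}) \tag{12}$$
as a first-order system for $\mathbf q=(q,\dots,q^{(m-1)})\in\mathbb R^m$.

**Theorem 4.** *Let $\Theta$ be an attractor of (12). There are a diffeomorphism $\Phi$ from an open ball containing $\Theta$ onto an open subset of $\mathbb R^m$, and a strongly convex $C^\infty$ function $f$ with Lipschitz gradient and minimizer in $K$, such that the following holds for the data (11), every $\lambda>0$ and all admissible parameters.*

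1. *Let $v=(0,1)$. There is a nonempty open set of starting points $x_0=x_1$ from which every run satisfies $x_{n+1}-x_n\to0$ and has cluster set $\Phi(\Theta')\times\{0\}$, for some nonempty compact invariant set $\Theta'\subset\Theta$.*
2. *If $\Theta$ contains no equilibrium, then for every $v$ near $(0,1)$ there is a nonempty open set of starting points $x_0=x_1$ from which no run converges.*

We first describe the functions that will be used. Let $\mu:\mathbb R^m\to[1/2,3/2]$ be smooth and equal to $1$ outside a compact set. Put
$$f(w,s)=\sum_{i=1}^m\left(\frac i2w_i^2-w_i\right)+s+\frac b2s^2+\nu\sin(s/\nu)\,(\mu(w)-1), \tag{13}$$
where $w_i$ denotes the $i$-th coordinate of $w$.

Choose $\nu>0$ with $\nu\sup\|\nabla^2\mu\|\le1/2$. The $w$-block of the Hessian is then at least $I/2$. The mixed block is bounded independently of $b$, and the last diagonal entry is at least $b-1/(2\nu)$. For large $b$, the function $f$ is therefore strongly convex with bounded Hessian.

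Since $\partial_sf(w,0)=\mu(w)>0$, convexity places the minimizer of $f$ in $\{s<0\}$. The vector fields
$$N(w)=\frac{\nabla_wf(w,0)}{\mu(w)},\qquad V(w)=v_w-w-v_sN(w) \tag{14}$$
are globally Lipschitz. Let $\varphi_t$ be the flow of $V$, and put $t_n=\sum_{i<n}\beta_i$.

**Lemma 6.** *Fix the data (11) and (13), an anchor with $v_s>0$, and admissible parameters. For all $R,T,\eta>0$, there are $r>0$ and $n_0$ with the following property. If a run satisfies $\|x_k\|\le R$ and $|s_k|\le r$ for some $k\ge n_0$, then $s_n\to0$, $x_{n+1}-x_n\to0$, and*
$$\|w_n-\varphi_{t_n-t_j}(w_j)\|\le\eta\qquad\text{whenever }k\le j\le n\text{ and }t_n-t_j\le T. \tag{15}$$

**Proof.** By (6), all such runs remain in one bounded set for $n\ge k$. All constants below are uniform over these runs. Let $r\le v_s/4$, and take $n_0$ so large that $\beta_n,\epsilon_n,\|e_n\|\le r$ for $n\ge n_0$.

Suppose that $s_n\le r$. Then either $\gamma_n=0$, or $0<s(u_n)\le2r$ and $s_n\ge-r$. In the latter case, Lemma 2(2) and compactness give
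$$\gamma_n\le\omega(r),\qquad\|\psi_n-\nabla f(w_n,0)\|\le\omega(r), \tag{16}$$
where $\omega(r)\to0$ as $r\to0$. We take $r$ so small that $\omega(r)\le1/4$. Then $1/4\le s(\psi_n)\le2$ in this case. By (8),
$$s_{n+1}=s_n+\beta_n(v_s-s_n+s(e_n))-\gamma_ns(\psi_n), \tag{17}$$
and the coefficient of $\beta_n$ lies between $v_s/2$ and $C$.

Put $\bar r=r+2\omega(r)$. We claim that $s_n$ cannot leave $[-\bar r,r]$ if $n_0$ is large. There are four estimates.

- If $s_n\le r/2$, then $s_{n+1}\le r/2+C\beta_n\le r$.
- If $r/2<s_n\le r$, then Lemma 2(1) bounds $\gamma_n$ below by a positive constant depending on $r$. Hence $s_{n+1}\le s_n$.
- If $\gamma_n=0$, then $s_{n+1}\ge s_n+\beta_nv_s/2$.
- If $\gamma_n>0$, then $s_{n+1}\ge-r-2\omega(r)$.

This proves the claim.

Now take $0<r'<r$ and consider large $n$. While $s_n>r'$, Lemma 2(1) shows that $s_n$ decreases by at least a fixed amount at each step. Once $s_n\le r'$, this inequality persists by the first two estimates with $r'$ in place of $r$. While $s_n<-r'$, we have $\gamma_n=0$, and the third estimate applies. Thus $s_n$ enters $[-r'-2\omega(r'),r']$ and stays there. Hence $s_n\to0$. By (16) and (8), also $x_{n+1}-x_n\to0$.

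To prove (15), note that for $n\ge k$,
$$x_{n+1}-x_n=\beta_n(v-(w_n,0))-\gamma_n\nabla f(w_n,0)+O(\bar r(\beta_n+\gamma_n)).$$
Put $\tilde w_n=w_n-s_nN(w_n)$. By the definition of $N$, the main terms containing $\gamma_n$ cancel in
$$\begin{aligned}\tilde w_{n+1}-\tilde w_n&=(w_{n+1}-w_n)-(s_{n+1}-s_n)N(w_n)-s_{n+1}(N(w_{n+1})-N(w_n))\\&=\beta_nV(w_n)+O(\bar r(\beta_n+\gamma_n)).\end{aligned}$$
If $t_n-t_j\le T$, summation of (17) gives $\sum_{i=j}^{n-1}\gamma_i\le C(T+1)$. Consequently,
$$w_n=w_j+\sum_{i=j}^{n-1}\beta_iV(w_i)+O(\bar r).$$
Since $\beta_i\le\bar r$, the points $\varphi_{t_n-t_j}(w_j)$ satisfy the same relation. The discrete Gronwall inequality bounds the left side of (15) by $C\bar r$, with $C$ independent of $r$. It remains to choose $r$ small. $\square$

**Proof of Theorem 4.** We proceed in four steps.

**Step 1. Choice of $\Phi$ and $\mu$.** Let $\chi(t)=\prod_{i=1}^m(t+i)$ and $\chi_i(t)=\chi(t)/(t+i)$. Let $\partial$ denote differentiation in time. For a smooth scalar function $a$ of time, put
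$$Y=\exp\int(1+a),\qquad Z=\chi(\partial)Y,\qquad w_i=\frac{\chi_i(\partial)Y}{Z}\quad(1\le i\le m).$$
Since $(\partial+i)\chi_i(\partial)Y=Z$, we have, wherever $Z\neq0$,
$$w_i'=1-\left(i+\frac{Z'}Z\right)w_i . \tag{18}$$

By induction, $Y^{(j)}/Y$ equals $a^{(j-1)}$ plus a polynomial in the lower derivatives of $a$, and it equals $1$ when all these vanish. Hence
$$(a,\dots,a^{(m-1)})\longmapsto(Y'/Y,\dots,Y^{(m)}/Y)$$
is a diffeomorphism of $\mathbb R^m$.

The polynomials $\chi,\chi_1,\dots,\chi_m$ form a basis of the polynomials of degree at most $m$. Thus $w$ is obtained from $(Y'/Y,\dots,Y^{(m)}/Y)$ by an invertible projective transformation. Its denominator $Z/Y$ equals $\chi(1)>0$ when the derivatives $a,\dots,a^{(m-1)}$ vanish. Near the origin, we can therefore write
$$w=\Psi(a,\dots,a^{(m-1)}),\qquad Z'/Z=\Xi(a,\dots,a^{(m)}),$$
where $\Psi$ is a diffeomorphism onto an open set, $\Xi$ is smooth, and $\Xi(0)=1$.

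Let $\mathbb B$ be an open ball centered at the origin and containing $\Theta$. For small $\varepsilon>0$ and $\mathbf q\in2\mathbb B$, define
$$\Phi(\mathbf q)=\Psi(\varepsilon\mathbf q),\qquad \mu(\Phi(\mathbf q))=\Xi(\varepsilon\mathbf q,\varepsilon G(\mathbf q))\in[1/2,3/2].$$
Multiply $\mu-1$ by a smooth cutoff that equals $1$ on $\Phi(\mathbb B)$ and has compact support in $\Phi(2\mathbb B)$. Extend $\mu$ by $1$, and define $f$ by (13).

For $v=(0,1)$, the $i$-th component of $\mu V$ is $1-(i+\mu)w_i$. Apply (18) to $a=\varepsilon q$, where $q$ solves (12). It follows that $\Phi$ carries the vector field of (12) on $\mathbb B$ to $\mu V$. The positive factor $\mu$ only changes the speed along orbits. Hence $\Theta_*=\Phi(\Theta)$ is an attractor of $V$, and $\Phi$ matches the invariant subsets of $\Theta$ with those of $\Theta_*$.

**Step 2. Trapping.** Let $U(r)$ be the closed $r$-neighborhood of $\Theta_*$. Choose $r_1>0$ such that $U(r_1)$ lies in the basin of attraction. Under the hypothesis of item 2, require also that $V$ has no zero in $U(r_1)$. There are $r_2\in(0,r_1]$ and $T>0$ such that
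$$\varphi_t(U(r_2))\subset U(r_1/2)\quad(t\ge0),\qquad \varphi_t(U(r_2))\subset U(r_2/3)\quad(t\ge T).$$

For anchors close enough to $(0,1)$, the orbits from $U(r_2)$ change by at most $r_2/6$ on $[0,T+1]$. Under the hypothesis of item 2, the new field still has no zero in $U(r_1)$. Fix such an anchor.

Apply Lemma 6 with horizon $T+1$, accuracy $r_2/3$, and $R$ a bound for the $r_2$-neighborhood of $\Theta_*\times\{0\}$. Suppose that, for some $k\ge n_0$,
$$\operatorname{dist}(x_k,\Theta_*\times\{0\})\le r_2,\qquad|s_k|\le r. \tag{19}$$
At the first index $n$ with $t_n-t_k\ge T$, we have $w_n\in U(r_2)$. The intermediate points lie in $U(r_1)$. By repetition, $w_n\in U(r_1)$ for all $n\ge k$.

**Step 3. Starting points.** Consider
$$x_0=x_1=v+\varrho\,((w^*,0)-v),\qquad \operatorname{dist}(w^*,\Theta_*)<r_2/2,\quad\varrho>\varrho_0>1 .$$
These points form a nonempty open set. As long as $u_n\in K$, we have $y_n=u_n$. The run then stays on the line through $v$ and $(w^*,0)$, and
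$$s_{n+1}=(1-\beta_n)s_n+\beta_n(v_s+s(e_n)). \tag{20}$$

Choose $r'\in(0,r]$ so that, on each of these lines, all points with $|s|\le r'$ are within $r_2/2$ of $(w^*,0)$. Choose $n_1\ge n_0$ such that
$$\epsilon_n\le r',\qquad\epsilon_n/\delta_n\le v_s/2,\qquad2v_s\beta_n\le r'\qquad(n\ge n_1).$$
Since $s_1=v_s(1-\varrho)$, a large $\varrho_0$ ensures by (20) that $s_n<-r'-\epsilon_n$ for all $n\le n_1$.

From then on, as long as $s_n<-r'$, we have $u_n\in K$ and
$$s_n+\beta_nv_s/2\le s_{n+1}\le r'.$$
Hence there is a first index $k$ with $s_k\ge-r'$, and it satisfies (19).

**Step 4. Cluster set.** For these runs, Lemma 6 gives $s_n\to0$ and $x_{n+1}-x_n\to0$. Let $\Lambda\subset U(r_1)$ be the cluster set of $\{w_n\}$. Since $s_n\to0$, Lemma 6 applies to a tail of the run with any horizon and any accuracy.

Fix $t>0$ and use (15) for pairs $j\le n$ with $j\to\infty$ and $t_n-t_j\to t$. Because $\beta_n\to0$, either member of the pair can be prescribed. This gives both $\varphi_t(\Lambda)\subset\Lambda$ and $\Lambda\subset\varphi_t(\Lambda)$.

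For $v=(0,1)$, uniform attraction now gives $\Lambda\subset\Theta_*$, which proves item 1. In item 2, $\Lambda$ cannot be a single point, since that point would be a zero of $V$ in $U(r_1)$. $\square$

**Remark 1.**

(a) The proof in [6] concludes that a weak cluster point minimizes $f$ from the vanishing of the residual of $\operatorname{prox}_{\lambda\tau_nf}$. This inference is not valid when $\tau_n\to0$. By Lemma 2, that is what happens near every point of $K\setminus\arg\min f$.

(b) For $S=I$ and $f(x)=\frac12\langle Qx,x\rangle$, the Tikhonov path is $p(\kappa)=(I+\kappa Q)^{-1}v$. Theorem 1 says that a wrong limit requires this path to meet $K$. Lemmas 4 and 5 say that any failure, including divergence, requires its continuation to complex $\kappa$ to meet $L_{\mathbb C}$, up to the closure in the definition of $\mathcal Z$. A curve generically misses a subspace of codimension two, which explains the threshold.

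## 4. Applications and Examples

We first combine the function $f$ from the second experiment in [6] with a ball constraint.

**Example 1.** On $\mathbb R^d$, let $A=S=I$ and $f(x)=\sum_i\max\{|x_i|-1,0\}$. Let $g$ be the indicator of the closed ball $K$ with center $0$ and radius greater than $\sqrt d$. Then $\Omega=[-1,1]^d\subset\operatorname{int}K$. By Theorem 1, if $v\notin\Omega$, no run converges to a solution.

The Tikhonov path is
$$p(\kappa)_i=\operatorname{sign}(v_i)\max\{|v_i|-\kappa,\ \min\{|v_i|,1\}\}.$$
Its norm decreases strictly until it reaches $\Omega$. Hence the only possible limit is the first point of the path that lies in $K$.

**Remark 2.** All three experiments in [6] satisfy $K\subset\arg\min f$. Every point of $K$ then minimizes $f$, so those experiments could not reveal the failures described here.

The next example shows the codimension threshold.

**Example 2.** On $\mathbb R^d$, let $S=I$, $f(x)=\frac12\langle Qx,x\rangle$ with $Q$ symmetric positive semidefinite, and $g=\|\cdot\|$. Suppose that $\ker A=\mathbb Ra$, where $a$ and $Qa$ are linearly independent. Then $K=\mathbb Ra$, and the real points of $\mathcal Z(Q,K)$ lie in $\operatorname{span}\{a,Qa\}$.

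If $d\ge3$, every anchor outside this plane is safe by Lemmas 4 and 5. If $d=2$, Theorem 3 gives an open set of unsafe anchors.

Finally, we construct cluster sets of any dimension, using the feedback of [14].

**Example 3.** Let $m=2k$, let $\omega_1,\dots,\omega_k>0$ be rationally independent, and put $\mathcal R(t)=\prod_j(t^2+\omega_j^2)$. With $\mathcal R_j(t)=\mathcal R(t)/(t-\mathrm i\omega_j)$, define $\zeta_j=\mathcal R_j(\partial)q$. By Lagrange interpolation, $(\zeta_1,\dots,\zeta_k)\in\mathbb C^k$ are real-linear coordinates for $\mathbf q\in\mathbb R^{2k}$. The equation
$$\mathcal R(\partial)q=u,\qquad u=-\sum_{j=1}^k(|\zeta_j|^2-1)\operatorname{Re}\zeta_j,$$
has the form (12). In these coordinates, it reads $\zeta_j'=\mathrm i\omega_j\zeta_j+u$.

The function $\mathcal E=\frac14\sum_j(|\zeta_j|^2-1)^2$ satisfies $\mathcal E'=-u^2$. On an orbit with $u\equiv0$, each $\zeta_j$ rotates with its own frequency. Linear independence of these oscillations gives $(|\zeta_j|^2-1)\zeta_j=0$ for every $j$. LaSalle's principle on $\{\mathcal E\le1/8\}$ now shows that the torus
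$$\Theta=\{|\zeta_1|=\dots=|\zeta_k|=1\}$$
is an attractor. It contains no equilibrium, and each of its orbits is dense in it.

Theorem 4 therefore provides one smooth strongly convex problem in $\mathbb R^{2k+1}$ with the following property. For all admissible parameters, there is an open set of starting points from which the cluster set of every run is the whole torus $\Phi(\Theta)\times\{0\}$. For $k=1$, this is a closed curve in $\mathbb R^3$. Divergence persists for all nearby anchors.

**Remark 3.** The runs in Example 3 satisfy $\|x_{n+1}-x_n\|\to0$. They eventually pass any stopping test based on small successive differences, such as those in the second and third experiments of [6]. Nevertheless, none of their cluster points is a solution.

## 5. Conclusions

We studied the extent to which the convergence theorem of [6] can hold. For continuous $f$, a wrong strong limit must lie on the Tikhonov path. In finite dimensions, with an affine fixed point set and a piecewise affine gradient, codimension two restores convergence for almost every anchor. For quadratic $f$ and $S=I$, Theorem 3 gives the exact condition. For a half-space constraint and suitable smooth strongly convex $f$, no admissible parameters guarantee convergence from all starting points.

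We have not decided whether codimension two suffices for every smooth convex $f$, since Theorem 2 needs a larger codimension in that generality. Our convergence results also leave open nonsmooth $f$, nonaffine fixed point sets and infinite-dimensional spaces.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
4. Moudafi, A.; Thakur, B.S. Solving proximal split feasibility problems without prior knowledge of operator norms. *Optim. Lett.* **2014**, *8*, 2099–2110.
5. Abbas, M.; AlShahrani, M.; Ansari, Q.H.; Iyiola, O.S.; Shehu, Y. Iterative methods for solving proximal split minimization problems. *Numer. Algorithms* **2018**, *78*, 193–215.
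6. Kaewyong, N.; Sitthithakerngkiet, K. A self-adaptive algorithm for the common solution of the split minimization problem and the fixed point problem. *Axioms* **2021**, *10*, 109.
7. Cabot, A. Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization. *SIAM J. Optim.* **2005**, *15*, 555–572.
8. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. *arXiv* **2026**, arXiv:2612.09454.
9. Bolte, J.; Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **2022**, *195*, 553–603.
10. Benaïm, M. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*; Springer: Berlin, Germany, 1999; pp. 1–68.
11. Filippov, A.F. *Differential Equations with Discontinuous Righthand Sides*; Kluwer: Dordrecht, The Netherlands, 1988.
12. Wonham, W.M. *Linear Multivariable Control: A Geometric Approach*, 3rd ed.; Springer: New York, NY, USA, 1985.
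13. Fliess, M.; Lévine, J.; Martin, P.; Rouchon, P. Flatness and defect of non-linear systems: Introductory theory and examples. *Int. J. Control* **1995**, *61*, 1327–1361.
14. Jurdjevic, V.; Quinn, J.P. Controllability and stability. *J. Differ. Equ.* **1978**, *28*, 381–389.
15. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
16. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
17. Bhatia, N.P.; Szegő, G.P. *Stability Theory of Dynamical Systems*; Springer: Berlin, Germany, 1970.
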